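\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\mathbb H}
\newcommand{\Kb}{\mathbb K}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\begin{document}

\title[Detectable serial correlation]{A necessary and sufficient condition for detecting serial correlation in non-stationary functional time series}
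\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which forms of non-stationarity allow serial correlation to be detected from a single path of a weakly dependent functional time series. For any compact, shift-invariant model, autocovariances exceeding a tolerance $\Delta\ge0$ can be detected consistently if and only if their projection on the Pinsker $\sigma$-field has norm larger than $\Delta$ under every ergodic law that the model supports. Otherwise no test has worst-case power above its level. For tests that are stable under small perturbations of the data, the threshold stays the same when only bounded, finitely dependent series are admitted under the null hypothesis. Given a bound on the dependence, one portmanteau-type test holds its level in finite samples and attains the threshold in all models simultaneously.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

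Daily price curves, load profiles and temperature records are commonly analysed as time series of random functions \citep[see][]{Bosq2000,HK2012}. Such records often extend over many years, and the mechanism that generates them is unlikely to stay the same throughout. One of the first questions about the data is whether the curves are serially correlated. The answer decides which methods may be applied and, for financial returns, whether prices are linearly predictable.

For stationary functional data, many tests are available. Portmanteau statistics in the tradition of \cite{BP1970} are studied by \cite{GK2007} and \cite{KRS2017}, frequency domain methods by \cite{Zhang2016}, \cite{BCD2018} and \cite{CR2020}, and high-dimensional series by \cite{CJQY2026}. \cite{BDH2023} replace stationarity by local stationarity \citep{Dahlhaus1997,Vogt2012}. They also consider \emph{relevant} hypotheses, under which the autocovariances are only required to be small. Within the locally stationary framework, \cite{BDW2025} let the number of lags grow and \cite{Bastian2024} studies relevant deviations from white noise. For scalar series, \cite{McLeod1994} treats periodic correlation, and \cite{DGP2022} make tests based on time-averaged products robust to general heteroscedasticity.

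The power of each of these tests rests on a prescribed way in which the autocovariances depend on time: they have a non-zero average, or vary smoothly, or are periodic. Some restriction is unavoidable, since a correlation whose sign is set each day by a coin toss produces an uncorrelated series. It has remained unclear what the restriction really is. This paper gives a necessary and sufficient condition.

The answer is expressed through entropy. A stationary random sequence has a \emph{deterministic part}, which is its conditional expectation given the largest factor of entropy zero, the Pinsker $\sigma$-field. A non-stationary model gives rise to stationary random sequences when its autocovariances are read from a randomly chosen origin of time. We show that the size of their deterministic parts is the exact detection threshold, for classical and relevant hypotheses alike and including the boundary case (Theorem~\ref{thm:main}). Variances and higher moments may change in any way and do not affect the threshold. For tests that are stable under small perturbations, it does not improve if the null hypothesis is restricted to finitely dependent series (Theorem~\ref{thm:finite}). The full amount of serial correlation can be measured if and only if the autocovariance sequences have zero entropy (Corollary~\ref{cor:zero}). Finally, a single test attains the threshold without knowing the form of non-stationarity (Theorem~\ref{thm:universal}).

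Zero entropy has long been known to separate signal from noise, starting with \cite{Furstenberg1967}. \cite{LPP2015} study detection and recovery for a given class of signals in independent noise. \cite{MN2020} prove that fitting a given zero-entropy family is consistent under independent noise and that least squares may fail for positive entropy. Denoising by lossy compression, on which our statistic is modelled, goes back to \cite{Natarajan1995} and \cite{Donoho2002}. The closest result in ergodic theory is due to \cite{KKLR2023}: a bounded sequence is orthogonal to all zero-entropy sequences if and only if its deterministic parts vanish. Our contribution is to identify the size of the deterministic part as the limit for \emph{all} tests, in models of arbitrary entropy and with unknown, dependent and non-stationary noise. Theorem~\ref{thm:finite} relies on the weak Pinsker theorem of \cite{Austin2018}.

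Section~\ref{sec:math} introduces the hypotheses and assumptions. The statistic and the main results are presented in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs.

\section{Mathematical Preliminaries}\label{sec:math}

Fix a maximal lag $H\in\N$ and put $\Hb=L^2([0,1])$ and $\Kb=L^2([0,1]^2)^H$. All Hilbert spaces are real and separable, with norm $\|\cdot\|$. For a random element $f$ let $\|f\|_{L^p}=(\E\|f\|^p)^{1/p}$. For sequences $y,z$ in a Hilbert space let
\[
\langle y,z\rangle_T=\frac1T\sum_{t=1}^T\langle y_t,z_t\rangle,\qquad \|y\|_T^2=\langle y,y\rangle_T .
\]

\subsection{Weakly dependent non-stationary time series}

A functional time series $(X_t)_{t\in\Z}$ is identified with its law $P$ on $\Hb^\Z$. We always assume that $\E_PX_t=0$ and $\E_P\|X_t\|^4<\infty$ for all $t$, and we observe $X_1,\dots,X_{T+H}$. Define
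\[
Y_t=(X_t\otimes X_{t+1},\dots,X_t\otimes X_{t+H})\in\Kb,\qquad
\gamma_t=\gamma_t(P)=\E_PY_t,
\]
as well as $U_t=(X_t,Y_t)$ and $W_t=U_t-\E_PU_t=(X_t,Y_t-\gamma_t)$.

Dependence is measured by martingale approximation, in the spirit of \cite{Gordin1969}. Call $Z_1,\dots,Z_T$ a \emph{$\sigma$-noise} if there are $m\in\N$ and $b>0$ with $mb^2\le\sigma^2$ such that
\[
\|Z_t\|\le b\quad\text{and}\quad \E[Z_t\mid Z_{t-m},Z_{t-2m},\dots]=0\qquad\text{for all }t.
\]
Let $\psi_{T,P}(\sigma)$ be the infimum of $\E\|W-Z\|_T$ over all $\sigma$-noises $Z$ defined on a common probability space with the series. We call $P$ \emph{weakly dependent} if
\[
\lim_{\sigma\to\infty}\limsup_{T\to\infty}\psi_{T,P}(\sigma)=0 .
\]
No rate is required. The definition covers strong mixing and approximability by $m$-dependent series as in \cite{HoK2010}.

\begin{proposition}\label{prop:suff}
Let $\sup_t\E\|X_t\|^p\le C$ for some $p>4$, and let $a(m)\to0$. Suppose that either
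\begin{enumerate}
\item[(i)] the strong mixing coefficients of $(X_t)$ are bounded by $a(m)$, or
\item[(ii)] for each $m$ there is an $m$-dependent series with $\sup_t\E\|X_t-X_t^{(m)}\|^4\le a(m)$.
\end{enumerate}
Then $\psi_{T,P}\le\psi$ for all $T$, where $\psi$ depends only on $(C,p,a,H)$ and $\psi(\sigma)\to0$ as $\sigma\to\infty$.
\end{proposition}

A series is \emph{finitely dependent} if it is $m$-dependent for some $m$, and \emph{bounded} if $\sup_t\|X_t\|$ is bounded by a constant.

\subsection{Serial correlation and its deterministic part}

We call the sequence $\gamma(P)=(\gamma_t)_{t\in\Z}$ the \emph{pattern} of $P$, and we measure serial correlation by
\[
D_T=D_T(P)=\|\gamma\|_T=\Big\{\frac1T\sum_{t=1}^T\sum_{h=1}^H\|\mathrm{Cov}(X_t,X_{t+h})\|^2\Big\}^{1/2}.
\]
The classical and the relevant hypotheses are
\[
H_0^{(0)}:\ \gamma_t=0\ \text{ for all }t,\qquad\qquad
H_0^{(\Delta)}:\ \limsup_{T\to\infty}D_T\le\Delta\quad(\Delta>0).
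\]
In contrast to the cumulative measure of \cite{BDH2023}, correlations of opposite sign do not cancel in $D_T$. A test $(\varphi_T)$ has \emph{asymptotic level $\alpha$} on a class of laws if $\limsup_T\E_P\varphi_T\le\alpha$ for each $P$ in the class. Uniformity in $P$ is not demanded, which strengthens the negative results below.

Let $S$ be an invertible measure-preserving map of a standard probability space, and write $f_t=f\circ S^t$. A finite-valued variable $\xi$ has the entropy rate $\ent(\xi)=\lim_n n^{-1}\Ent(\xi_1,\dots,\xi_n)$, where $\Ent$ denotes Shannon entropy. A \emph{factor} is a $\sigma$-field $\Gc$ with $S^{-1}\Gc=\Gc$. Its entropy $\ent(\Gc)$ is the supremum of $\ent(\xi)$ over all finite-valued $\Gc$-measurable $\xi$. There is a largest factor of entropy zero, the \emph{Pinsker $\sigma$-field} $\Pi$. For a square-integrable $f$ with values in a Hilbert space put
\[
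\delta(f)=\big\|\E[f\mid\Pi]\big\|_{L^2}.
\]
If $\nu$ is a stationary law of a square-integrable sequence $(g_t)_{t\in\Z}$ and $S$ is the shift, we write $\delta(\nu)=\delta(g_0)$. For a finite-valued sequence, $\E[g_0\mid\Pi]$ is the best prediction of $g_0$ from the infinitely remote past. In general,
\[
\|\E_\nu g_0\|\le\delta(\nu)\le\|g_0\|_{L^2}.
\]
The lower bound is attained by functions of irreducible aperiodic finite Markov chains, for which $\Pi$ is trivial. The upper bound is attained if and only if $\nu$ has zero entropy.

Stationary laws describe non-random sequences in the following way. Vectors $g^{(T)}=(g_1^{(T)},\dots,g_T^{(T)})$ have the \emph{limit law} $\nu$ if, for each $L\in\N$, the empirical distribution of the windows $(g^{(T)}_{t+1},\dots,g^{(T)}_{t+L})$, $0\le t\le T-L$, converges weakly to the law of $(g_1,\dots,g_L)$ under $\nu$. Here $T$ may run through a subsequence.

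\subsection{Regularity conditions on the model}

A model is a non-empty set $\Mc$ of laws against which a test is to have power.

\begin{condition}[Assumptions on the model]\label{cond}~
\begin{enumerate}
\item[(A1)] \textbf{No Preferred Origin of Time.} The set $\Mc$ is invariant under forward and backward shifts, and it is compact for weak convergence on $\Hb^\Z$.
\item[(A2)] \textbf{Moment Condition.} $\sup_{P\in\Mc}\E_P\|X_0\|^4<\infty$.
\item[(A3)] \textbf{Dependence Condition.} $\lim_{\sigma\to\infty}\limsup_{T\to\infty}\sup_{P\in\Mc}\psi_{T,P}(\sigma)=0$.
\end{enumerate}
\end{condition}

Assumption (A1) concerns the set $\Mc$ and not its members, whose distributions may change abruptly at every time point. For instance, one may take the closure of all shifts of any one series with tight marginal laws. By (A2) and uniform integrability, the map $P\mapsto\gamma(P)$ is continuous on $\Mc$. The set of patterns
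\[
\Gamma=\{\gamma(P):P\in\Mc\}\subset\Kb^\Z
\]
is therefore compact and shift-invariant. Let $\mathcal E(\Gamma)$ be the non-empty set of stationary ergodic laws on $\Gamma$. Assumption (A3) takes the place of the cumulant condition in \cite{BDH2023}. Both follow from suitable mixing and moment conditions, but we do not claim that one implies the other.

\section{Testing for serial correlation in non-stationary functional data}\label{sec:main}

\subsection{A portmanteau statistic based on clustering}

Without smoothness, we do not know in advance which time points have similar autocovariances, and we let the data decide. A \emph{design} $\pi$ of type $(L,K)\in\N^2$ consists of an offset $j\in\{0,\dots,L-1\}$ and of labels $k_1,\dots,k_n\in\{1,\dots,K\}$ for the $n=\lfloor(T-j)/L\rfloor$ consecutive blocks of length $L\le T$ that follow time $j$. Its \emph{cells} are the non-empty sets among
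\[
\{j+(i-1)L+l:\ k_i=k\},\qquad 1\le k\le K,\quad 1\le l\le L .
\]
Let $A_\pi$ replace a sequence by its average on each cell and by zero outside the cells. This is an orthogonal projection for $\langle\cdot,\cdot\rangle_T$, and
\[
T\|A_\pi y\|_T^2=\sum_{\text{cells }C}\frac1{|C|}\Big\|\sum_{t\in C}y_t\Big\|^2 .
\]
For $r>0$ define
\[
V_T(r;y)=\max\Big\{\|A_\pi y\|_T:\ \pi\text{ of type }(L,K)\text{ with }\frac{\log K}{L}+\frac{2KL}{T}\le r\Big\},
\]
where the empty maximum is zero. The map $y\mapsto V_T(r;y)$ is a seminorm bounded by $\|y\|_T$.

For $L=K=1$, the quantity $T\|A_\pi Y\|_T^2$ is the usual portmanteau statistic, that is, $T$ times the sum of the squared norms of the first $H$ sample autocovariances. For $K=1$ it is a periodic portmanteau statistic with period $L$. Maximising over the labels amounts to $K$-means clustering of the blocks of lagged products.

\begin{theorem}\label{thm:stat}
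For all $P$, $T$ and $r,\sigma>0$,
\begin{align}
\E_PV_T(r;W)&\le\psi_{T,P}(\sigma)+2\sigma\sqrt r,\label{eq:noise}\\
\E_P\{V_T(r;\gamma)-V_T(r;Y)\}_+&\le\psi_{T,P}(\sigma)+\sigma/\sqrt T.\label{eq:loss}
\end{align}
Moreover, if non-random vectors $g^{(T)}$ with entries in a Hilbert space have a square-integrable limit law $\nu$, then
\begin{equation}\label{eq:signal}
\liminf_{T\to\infty}V_T(r;g^{(T)})\ge\delta(\nu)\qquad\text{for every }r>0 .
\end{equation}
\end{theorem}

For small $r$, the statistic thus discards the noise and retains the whole deterministic part of the pattern.

\subsection{The threshold for classical and relevant hypotheses}

Our main result states that no procedure can extract more.

\begin{theorem}\label{thm:main}
Let $\Mc$ satisfy Condition~\ref{cond}, let $\Delta\ge0$, and let $\mathcal N_\Delta$ be the class of all weakly dependent laws satisfying $H_0^{(\Delta)}$.
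\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{eq:crit}
\delta(\nu)>\Delta\qquad\text{for every }\nu\in\mathcal E(\Gamma).
\end{equation}
Then there is a test with $\E_P\varphi_T\to0$ for every $P\in\mathcal N_\Delta$ and $\inf_{P\in\Mc}\E_P\varphi_T\to1$.
\item[(ii)] Suppose that $\delta(\nu)\le\Delta$ for some $\nu\in\mathcal E(\Gamma)$. Then there is a shift-invariant probability measure $\lambda$ on $\Mc$, under which $\gamma(P)$ has law $\nu$, such that every test of asymptotic level $\alpha\in[0,1]$ on $\mathcal N_\Delta$ satisfies
\[
\limsup_{T\to\infty}\inf_{P\in\Mc}\E_P\varphi_T\le\limsup_{T\to\infty}\int\E_P\varphi_T\,\lambda(\mathrm dP)\le\alpha .
\]
\end{enumerate}
\end{theorem}

Hence \eqref{eq:crit} is necessary and sufficient for uniform consistency, and there is no intermediate regime. The criterion involves the model only through $\Gamma$. Part (ii) rests on an exact identity: the $\lambda$-mixture of the alternatives, as a law of the entire path, is also a mixture of members of $\mathcal N_\Delta$. The proof that the size in (i) vanishes applies unchanged to triangular arrays. One may therefore reject whenever either this test or the bootstrap test of \cite{BDH2023} for the classical hypothesis rejects. Where the assumptions of both hold, the combination keeps the asymptotic level of the latter and is at least as powerful.

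The class $\mathcal N_\Delta$ contains series whose dependence decays very slowly, and one might suspect that they are the reason for (ii). The next result shows that the threshold
\[
\Delta^*=\inf\{\delta(\nu):\nu\in\mathcal E(\Gamma)\}
\]
persists under finite dependence, provided that a rejection must survive small errors in the data, such as those caused by rounding or by a basis expansion. For a rejection region $R_T\subset\Hb^{T+H}$, define the closed set
\[
R_T^\eps=\Big\{x:\ x'\in R_T\text{ whenever }\frac1T\sum_{t=1}^{T+H}\|x_t-x_t'\|^4<\eps^4\Big\}.
\]

\begin{theorem}\label{thm:finite}
Let $\Mc$ satisfy Condition~\ref{cond}. Then
\begin{equation}\label{eq:var}
\Delta^*=\lim_{r\downarrow0}\,\liminf_{T\to\infty}\,\min_{g\in\Gamma}V_T(r;g),
\end{equation}
and the following assertions hold.
\begin{enumerate}
\item[(i)] If $\Delta<\Delta^*$, there are regions with $P(R_T)\to0$ for every $P\in\mathcal N_\Delta$ and
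\[
\lim_{\eps\downarrow0}\,\liminf_{T\to\infty}\,\inf_{P\in\Mc}P(R_T^\eps)=1 .
\]
\item[(ii)] Suppose that \eqref{eq:crit} fails, as it does for all $\Delta>\Delta^*$. If $(R_T)$ has asymptotic level $\alpha$ on the bounded, finitely dependent members of $\mathcal N_\Delta$, then
\[
\limsup_{T\to\infty}\,\inf_{P\in\Mc}P(R_T^\eps)\le\alpha\qquad\text{for every }\eps>0 .
\]
\end{enumerate}
\end{theorem}

We say that $\Gamma$ has \emph{zero entropy} if every stationary law on $\Gamma$ has zero entropy. By the variational principle, this means that the shift on $\Gamma$ has zero topological entropy. These are exactly the models in which no serial correlation is hidden.

\begin{corollary}\label{cor:zero}
Under Condition~\ref{cond}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ has zero entropy.
\item[(b)] There are statistics $\tilde D_T$ such that $\tilde D_T-D_T\to0$ in probability, uniformly on $\Mc$, and $(\tilde D_T-D_T)_+\to0$ in probability under every weakly dependent law.
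\end{enumerate}
In this case, let $r_T\to0$ sufficiently slowly and let $\hat\pi$ attain $V_T(r_T;Y)$. Then $\|A_{\hat\pi}Y-\gamma\|_T\to0$ in probability, uniformly on $\Mc$.
\end{corollary}

\subsection{Critical values that do not depend on the model}

The tests above use knowledge of $\Gamma$. Suppose instead that a bound $\psi$ on the dependence is available, with $\psi(\sigma)\to0$ arbitrarily slowly. Given $\alpha\in(0,1)$, choose $r_k>0$ such that
\[
\inf_{\sigma>0}\{\psi(\sigma)+2\sigma\sqrt{r_k}\}\le\frac{\alpha\,2^{-k}}{k(k+1)},\qquad k\in\N,
\]
and reject the hypothesis $D_T\le\Delta$ whenever
\begin{equation}\label{eq:test}
\hat D_T:=\sup_{k\in\N}\{V_T(r_k;Y)-2^{-k}\}>\Delta .
\end{equation}

\begin{theorem}\label{thm:universal}~
\begin{enumerate}
\item[(i)] For every $T$ and every $P$ with $\psi_{T,P}\le\psi$, with probability at least $1-\alpha$,
\[
\sup_{k\in\N}\{V_T(r_k;\gamma)-2^{1-k}\}\le\hat D_T\le D_T .
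\]
In particular, \eqref{eq:test} has level $\alpha$ in finite samples, simultaneously for all $\Delta\ge0$.
\item[(ii)] For every $\Mc$ and $\Delta$ satisfying Condition~\ref{cond} and \eqref{eq:crit}, we have $\inf_{P\in\Mc}P(\hat D_T>\Delta)\to1$.
\item[(iii)] Let $(P_T)$ be laws with $\lim_\sigma\limsup_T\psi_{T,P_T}(\sigma)=0$ whose patterns have a square-integrable limit law $\nu$. Then $P_T(\hat D_T>\Delta)\to1$ for every $\Delta<\delta(\nu)$.
\end{enumerate}
\end{theorem}

The level is preserved if the clustering problem is solved only approximately, since this can only decrease $\hat D_T$. Applying the test for $H=1,2,\dots$ at the levels $\alpha2^{-H}$ gives a test for uncorrelatedness at all lags. Some prior information, on the model or on the dependence, cannot be avoided.

\begin{proposition}\label{prop:prior}
Let $(\varphi_T)$ have asymptotic level $\alpha$ on the bounded, finitely dependent members of $\mathcal N_0$. Then there is a model satisfying Condition~\ref{cond}, with zero entropy and $\Delta^*=1$, such that $\liminf_T\inf_{P\in\Mc}\E_P\varphi_T\le\alpha$.
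\end{proposition}

These results concern consistency. We do not derive limit distributions or optimal separation rates, and the critical values in \eqref{eq:test} are conservative. On the other hand, the proofs of Theorems~\ref{thm:main} and~\ref{thm:universal} and of Corollary~\ref{cor:zero} use only that $Y_t$ is a continuous Hilbert-valued function of $(X_t,\dots,X_{t+H})$ with at most quadratic growth. They apply equally to other time-varying moments.

\section{Examples}\label{sec:ex}

\subsection{Locally stationary series}

Consider a triangular array that is locally stationary as in \cite{BDH2023} and meets the assumptions of Proposition~\ref{prop:suff} uniformly in $T$. Then $\max_{t\le T}\|\gamma_t(P_T)-\bar\gamma(t/T)\|\to0$, where the continuous function $\bar\gamma$ collects the autocovariances of the approximating stationary series. The limit law $\nu$ is that of the constant sequence $\bar\gamma(u)$ with $u$ uniform on $[0,1]$. It has zero entropy, so that
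\[
\delta(\nu)^2=\int_0^1\|\bar\gamma(u)\|^2\,\mathrm du=\lim_{T\to\infty}D_T^2 .
\]
By Theorem~\ref{thm:universal}(iii), every such alternative is detected.

\subsection{Time-varying moving averages}\label{sec:ma}

Let $(\eta_t)$ be bounded, centred and i.i.d.\ in $\Hb$, with a covariance kernel $c$ of norm one. For a closed, shift-invariant set $\Ac\subset[-1,1]^\Z$, let $\Mc_\Ac$ consist of the laws of
\begin{equation}\label{eq:ma}
X_t=\eta_t+a_{t-1}\eta_{t-1},\qquad a\in\Ac .
\end{equation}
Condition~\ref{cond} holds, and $\gamma_t=(a_tc,0,\dots,0)$.

\emph{Oscillations.} Let $\Ac$ consist of the sequences $a_t=\cos(2\pi p(t))$, where $p$ is any real polynomial of degree at most $d$. The first $n$ terms are determined up to a given accuracy by one of polynomially many choices of the coefficients modulo one. Hence the entropy is zero, and the pattern can be estimated consistently. For $p(t)=\sqrt2\,t^2$, Weyl's inequality gives $T^{-1}\sum_{t\le uT}a_te^{i\omega t}\to0$ uniformly in $u\in[0,1]$ and $\omega$. All cumulative and periodic averages of the autocovariances thus vanish, whereas \eqref{eq:test} is consistent for every $\Delta<\lim D_T=1/\sqrt2$.

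\emph{Long regimes.} Let $\Ac$ consist of the $\pm1$ sequences whose runs have length at least $\ell$. Independent run lengths, uniform on $\{\ell,\ell+1\}$, give a function of an irreducible aperiodic Markov chain with mean zero, so that $\delta(\nu)=0$. Although $D_T=1$ throughout the model, $H_0^{(0)}$ cannot be tested consistently for any fixed $\ell$. If $\ell=\ell_T\to\infty$, however slowly, all limit laws live on constant sequences and \eqref{eq:test} is consistent for every $\Delta<1$.

\emph{Isolated reversals.} Let $n\ge2$, and let $\Ac$ consist of the $\pm1$ sequences in which any two entries $-1$ are at distance at least $n$. Again $D_T=1$. Every stationary law satisfies $\delta(\nu)\ge\E a_0\ge1-2/n$. Independent gaps of length $n+1$ with probability $q\in(0,1)$, and of length $n$ otherwise, give $\delta(\nu)=1-2/(n+q)$. Hence $\Delta^*=1-2/n$. The infimum is not attained, because $\E a_0=1-2/n$ forces periodicity and then $\delta(\nu)=1$. In this model of positive entropy, $H_0^{(\Delta)}$ can be tested consistently if and only if $\Delta\le1-2/n$.

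\section{Proofs}\label{sec:proofs}

We use the following classical facts \citep[see][]{Walters1982,Glasner2003}. Entropy is subadditive over factors. The $\sigma$-field $\Ic$ of invariant sets is contained in $\Pi$, and so is the tail field $\bigcap_m\sigma(\xi_t:t\le-m)$ of every finite-valued $\xi$. For finite-valued $\xi$ and $\zeta$, Pinsker's formula states that
\begin{equation}\label{eq:pinsker}
\ent\big((\xi,\zeta)\big)=\ent(\zeta)+\Ent\big(\xi_0\mid(\xi_t)_{t<0},(\zeta_t)_{t\in\Z}\big).
\end{equation}
The first lemma collects consequences that are well known in substance. We write $\mu=\int\mu_e\,\mathrm de$ for the ergodic decomposition of the underlying measure, and $\delta_e$ for $\delta$ computed under $\mu_e$.

\begin{lemma}\label{lem:ent}
Let $f$ be square-integrable and $\xi$ finite-valued, both with values in a Hilbert space. Put $\Pc_m=\sigma(\xi_{-m},\xi_{-2m},\dots)$.
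\begin{enumerate}
\item[(a)] $\E[\xi\mid\Pc_m]=\E[\xi\mid\Pc_m\vee\Pi]$, and this converges to $\E[\xi\mid\Pi]$ in $L^2$ as $m\to\infty$.
\item[(b)] For each $\eta>0$ there is $r>0$ such that $\|\E[f\mid\Gc]\|_{L^2}\le\delta(f)+\eta$ for all factors with $\ent(\Gc)\le r$.
\item[(c)] $\E[f\mid\Pi]$ is a function of $(f_t)_{t\in\Z}$, and $\delta(f)$ depends only on the law of this sequence.
\item[(d)] $\delta(f)^2=\int\delta_e(f)^2\,\mathrm de$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\|\xi\|\le b$ and $\Fc\subset\Fc'$, then Pinsker's inequality, applied to the two conditional laws of $\xi$, gives
\begin{equation}\label{eq:kl}
\big\|\E[\xi\mid\Fc']-\E[\xi\mid\Fc]\big\|_{L^2}^2\le2b^2\{\Ent(\xi\mid\Fc)-\Ent(\xi\mid\Fc')\}.
\end{equation}
Next, every factor $\Gc$ satisfies
\begin{equation}\label{eq:cost}
\Ent(\xi\mid\Pc_m\vee\Gc)\ge\Ent(\xi\mid\Pc_m)-m\ent(\Gc).
\end{equation}
Indeed, by martingale convergence we may assume that $\Gc$ is generated by a finite-valued process $(\zeta_t)$. Apply \eqref{eq:pinsker} to the map $S^m$ and the variables $\xi$ and $(\zeta_0,\dots,\zeta_{m-1})$. The left-hand side is at least $\Ent(\xi\mid\Pc_m)$, and the right-hand side equals $m\ent(\zeta)+\Ent(\xi\mid\Pc_m\vee\Gc)$.

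With $\Gc=\Pi$, \eqref{eq:cost} yields $\Ent(\xi\mid\Pc_m\vee\Pi)=\Ent(\xi\mid\Pc_m)$. Consequently,
\[
0\le\eps_m:=\Ent(\xi\mid\Pi)-\Ent(\xi\mid\Pc_m)\le\Ent(\xi\mid\Pi)-\Ent(\xi\mid\xi_t,\ t\le-m).
\]
The last entropy converges to the entropy of $\xi$ given its tail field, which is at least $\Ent(\xi\mid\Pi)$. Hence $\eps_m\to0$, and (a) follows from \eqref{eq:kl}.

Applying \eqref{eq:cost} to $\Gc\vee\Pi$ gives $\Ent(\xi\mid\Pi)-\Ent(\xi\mid\Gc\vee\Pi)\le\eps_m+m\ent(\Gc)$. Choosing first $m$ and then $r$, we obtain (b) for $f=\xi$ from \eqref{eq:kl}. Assertion (c) for $f=\xi$ follows from (a). Since $\Ic\subset\Pi$, (a) also gives $\E[\xi\mid\Pc_m]=\E[\xi\mid\Pc_m\vee\Ic]$. This function is therefore the conditional expectation of $\xi$ given $\Pc_m$ under almost every $\mu_e$. Integrating its squared norm and letting $m\to\infty$ proves (d) for $f=\xi$.

A general $f$ is an $L^2$-limit of finite-valued functions $\xi$ of $f$. Assertions (b)--(d) pass to the limit, because conditional expectations are contractions. In particular, $\int\{\delta_e(f)-\delta_e(\xi)\}^2\,\mathrm de\le\|f-\xi\|_{L^2}^2$.
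\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $\tau_b$ be the projection onto the ball of radius $b$, which is $1$-Lipschitz. The moment bound implies that $\sup_t\|U_t-\tau_bU_t\|_{L^2}\to0$ as $b\to\infty$.

In case (i), let $m>H$, let $\Fc_t=\sigma(X_s:s\le t+H)$ and put $Z_t=\tau_bU_t-\E[\tau_bU_t\mid\Fc_{t-m}]$. This is a $2b\sqrt m$-noise. For bounded Hilbert-valued variables, $|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|$ is at most a universal constant times $\|\xi\|_{L^\infty}\|\zeta\|_{L^\infty}$ times their strong mixing coefficient \citep[Lemma~2.2]{DP1982}. Thus $\xi=\E[\tau_bU_t\mid\Fc_{t-m}]-\E\tau_bU_t$ satisfies
\[
\E\|\xi\|^2=\E\langle\xi,\tau_bU_t\rangle\le C'b^2a(m-H).
\]
In case (ii), form $U_t^{(m)}$ from $X^{(m)}$ and put $Z_t=\tau_bU_t^{(m)}-\E\tau_bU_t^{(m)}$. This is a $2b\sqrt{m+H+1}$-noise, and $\sup_t\|U_t-U_t^{(m)}\|_{L^2}\to0$ by the Cauchy--Schwarz inequality.

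In both cases, $\E\|W-Z\|_T\le\sup_t\|W_t-Z_t\|_{L^2}$ becomes arbitrarily small when first $b$ and then $m$ is chosen, in a way that depends only on $(C,p,a,H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{Proof of \eqref{eq:noise}.} Let $Z$ be a $\sigma$-noise with parameters $m$ and $b$. We use the hyperbolic cosine argument of \cite{Pinelis1994}. If $d$ is centred, $\|d\|\le b$ and $x$ is fixed, then $\|x+d\|^2\le\|x\|^2+b^2+2\langle x,d\rangle$. The right-hand side lies between $(\|x\|-b)^2$ and $(\|x\|+b)^2$, and its mean is the midpoint of these values. As $u\mapsto\cosh(\theta\sqrt u)$ is increasing and convex,
\[
\E\cosh(\theta\|x+d\|)\le\cosh(\theta\|x\|)\cosh(\theta b)\le\cosh(\theta\|x\|)\,e^{\theta^2b^2/2}.
\]
Fix a design of type $(L,K)$ and a residue $i$ modulo $m$. Let $B$ run through the non-empty intersections of the cells with $i+m\Z$, of which there are at most $KL$, and put $Z_B=\sum_{t\in B}Z_t$. Conditioning successively, starting from the last time point, we get
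\[
\E\prod_B\cosh(\theta_B\|Z_B\|)\le\prod_B\exp(\theta_B^2b^2|B|/2)
\]
for all real $\theta_B$. Integrate with respect to independent centred normal $\theta_B$ of variance $1/(2b^2|B|)$. With $G_i=\sum_B\|Z_B\|^2/|B|$, the result is $\E\exp\{G_i/(4b^2)\}\le2^{KL/2}$. The Cauchy--Schwarz inequality gives $T\|A_\pi Z\|_T^2\le\sum_{i=1}^mG_i$, so that, by convexity,
\[
\E\exp\big\{T\|A_\pi Z\|_T^2/(4mb^2)\big\}\le2^{KL/2}.
\]
A type admitted in $V_T(r;\cdot)$ has at most $LK^{T/L}\le Le^{rT-2KL}$ designs. Grouping the types by $n=KL$, we find
\[
\E\exp\big\{TV_T(r;Z)^2/(4mb^2)\big\}\le e^{rT}\sum_{n\ge1}n^2(\sqrt2\,e^{-2})^n\le e^{rT},
\]
provided that some type is admitted; otherwise $V_T(r;\cdot)=0$. Jensen's inequality yields $\E V_T(r;Z)^2\le4\sigma^2r$. Now \eqref{eq:noise} follows from $V_T(r;W)\le\|W-Z\|_T+V_T(r;Z)$.

\emph{Proof of \eqref{eq:loss}.} We may assume that $V_T(r;\gamma)>0$. Let $\pi$ attain it, and put $v=A_\pi\gamma/\|A_\pi\gamma\|_T$, regarded also as a sequence in $\Hb\times\Kb$. Then
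\[
V_T(r;Y)\ge\langle Y,v\rangle_T=V_T(r;\gamma)+\langle W,v\rangle_T .
\]
The variables $\langle Z_t,v_t\rangle$ are uncorrelated within each residue class, so $\E\langle Z,v\rangle_T^2\le mb^2/T$. It remains to note that $|\langle W-Z,v\rangle_T|\le\|W-Z\|_T$.

\emph{Proof of \eqref{eq:signal}.} Let $\eps>0$. Under $\nu$, choose a finite-valued $\Pi$-measurable $\xi$ with $\|\xi-\E[g_0\mid\Pi]\|_{L^2}^2\le\eps$. The variable $u=2\langle g_0,\xi\rangle-\|\xi\|^2$ is square-integrable, and $\E u\ge\delta(\nu)^2-\eps$.

Let $\mathcal C_L$ consist of the zero word and of all values of $(\xi_1,\dots,\xi_L)$ with probability at least $e^{-rL/2}$. Then $K:=|\mathcal C_L|\le2e^{rL/2}$. By Markov's inequality and $\ent(\xi)=0$,
\[
p_L:=\nu\big((\xi_1,\dots,\xi_L)\notin\mathcal C_L\big)\le\frac{2\Ent(\xi_1,\dots,\xi_L)}{rL}\longrightarrow0 .
\]
The function
\[
F(x_1,\dots,x_L)=\max_{w\in\mathcal C_L}\frac1L\sum_{l=1}^L\big(2\langle x_l,w_l\rangle-\|w_l\|^2\big)
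\]
is continuous and non-negative, and $\E_\nu F(g_1,\dots,g_L)\ge\E u-\|u\|_{L^2}\sqrt{p_L}$. Fix $L$ so large that this is at least $\delta(\nu)^2-2\eps$ and that $L^{-1}\log K<r$. The type $(L,K)$ is then admitted for all large $T$.

For each offset, label every block of $g^{(T)}$ by a word attaining the maximum in $F$. The concatenation $w$ of these words, extended by zero, is constant on cells. Hence $\|A_\pi g^{(T)}\|_T^2\ge2\langle g^{(T)},w\rangle_T-\|w\|_T^2$. Averaging over the $L$ offsets gives
\[
V_T(r;g^{(T)})^2\ge\frac1T\sum_{t=0}^{T-L}F\big(g^{(T)}_{t+1},\dots,g^{(T)}_{t+L}\big).
\]
By weak convergence, the lower limit of the right-hand side is at least $\E_\nu F\ge\delta(\nu)^2-2\eps$.
\end{proof}

Under Condition~\ref{cond}, inequality \eqref{eq:loss} shows that
\begin{equation}\label{eq:kappa}
\kappa_T:=\sup_{P\in\Mc}\,\sup_{r>0}\,\E_P\{V_T(r;\gamma)-V_T(r;Y)\}_+\longrightarrow0 .
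\end{equation}
Moreover, since $\Gamma$ is compact and shift-invariant, any patterns $g^{(n)}\in\Gamma$, restricted to $\{1,\dots,T_n\}$ with $T_n\to\infty$, have along a subsequence a limit law, which is a stationary law on $\Gamma$.

\begin{lemma}\label{lem:compact}
Assume Condition~\ref{cond} and \eqref{eq:crit}, and let $s_j,\eta_j>0$ with $\eta_j\to0$. Then there is $J$ such that
\[
\max_{j\le J}\{V_T(s_j;g)-\eta_j\}>\Delta\qquad\text{for all }T\ge J\text{ and }g\in\Gamma .
\]
\end{lemma}

\begin{proof}
Otherwise there are $T_n\ge n$ and $g^{(n)}\in\Gamma$ with $V_{T_n}(s_j;g^{(n)})\le\Delta+\eta_j$ for all $j\le n$. Let $\nu$ be a subsequential limit law. By \eqref{eq:signal}, $\delta(\nu)\le\Delta+\eta_j$ for all $j$. But $\delta(\nu)>\Delta$ by \eqref{eq:crit} and Lemma~\ref{lem:ent}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose integers $k_T\to\infty$ with $k_T^2\kappa_T\to0$. Reject if there is $g\in\Gamma$ such that
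\[
V_T(1/k;Y)\ge V_T(1/k;g)-1/k_T\qquad\text{for all }k\le k_T .
\]
The rejection region is closed, as $\Gamma$ is compact. For $P\in\Mc$, the choice $g=\gamma(P)$ and Markov's inequality show that the power is at least $1-k_T^2\kappa_T$.

Let $P\in\mathcal N_\Delta$ and $\eps>0$. By \eqref{eq:noise} there are integers $n_j$ with
\[
\limsup_{T\to\infty}\E_PV_T(1/n_j;W)\le\eps4^{-j}.
\]
Take $J$ from Lemma~\ref{lem:compact} with $s_j=1/n_j$ and $\eta_j=3\cdot2^{-j}$. For large $T$ we have $k_T\ge\max(2^J,n_1,\dots,n_J)$ and $D_T\le\Delta+2^{-J}$. Rejection then implies that $V_T(1/n_j;Y)>\Delta+2\cdot2^{-j}$ for some $j\le J$. Since $V_T(r;Y)\le D_T+V_T(r;W)$, it follows that $V_T(1/n_j;W)>2^{-j}$. Therefore $\limsup_T\E_P\varphi_T\le\sum_j\eps2^{-j}\le\eps$.

(ii) \emph{Step 1: the mixture.} By the ergodic theorem, some $P_0\in\Mc$ has a pattern with limit law $\nu$. Let $\lambda$ be a weak limit point of the empirical distributions of the first $n$ shifts of $P_0$. Then $\lambda$ is shift-invariant, and $\gamma(P)$ has law $\nu$ under $\lambda$. On $\Omega=\Mc\times\Hb^\Z$ define
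\[
Q(\mathrm dP,\mathrm dx)=\lambda(\mathrm dP)\,P(\mathrm dx).
\]
This measure is preserved by the map $S$ that shifts both coordinates. Under $Q$, the sequences $X_t$, $Y_t$, $\gamma_t=\gamma_t(P)$ and $W_t=(X_t,Y_t-\gamma_t)$ are jointly stationary and square-integrable.

\emph{Step 2: the deterministic part of the data.} For almost every ergodic component $Q_e$, almost every path of $(W_t)$ has as its limit law the law of $(W_t)$ under $Q_e$. By \eqref{eq:signal}, Fatou's lemma and \eqref{eq:noise},
\[
\int\delta_e(W_0)\,\mathrm de\le\liminf_{T\to\infty}\E_QV_T(r;W)\le\limsup_{T\to\infty}\sup_{P\in\Mc}\psi_{T,P}(\sigma)+2\sigma\sqrt r .
\]
Let $r\to0$ and then $\sigma\to\infty$. We obtain
\begin{equation}\label{eq:comp}
\delta_e(W_0)=0\qquad\text{for almost every }e .
\end{equation}
By Lemma~\ref{lem:ent}(d), the Pinsker $\sigma$-field $\Pi$ of $(\Omega,Q,S)$ therefore satisfies
\[
\E_Q[X_t\mid\Pi]=0,\qquad \E_Q[Y_t\mid\Pi]=\E_Q[\gamma_t\mid\Pi]=:\gamma^\Pi_t .
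\]
By Lemma~\ref{lem:ent}(c), $(\gamma_t^\Pi)$ is a stationary function of the ergodic sequence $(\gamma_t)$, and $\|\gamma_0^\Pi\|_{L^2}=\delta(\nu)$. Hence $\|\gamma^\Pi\|_T\to\delta(\nu)\le\Delta$ almost surely. If $\Delta=0$, then all $\gamma_t^\Pi$ vanish almost surely.

Let $Q^\omega$ be a regular conditional law of $(X_t)_{t\in\Z}$ given $\Pi$. For almost every $\omega$, this law is centred, has finite fourth moments and has the pattern $\gamma^\Pi(\omega)$. It thus satisfies $H_0^{(\Delta)}$.

\emph{Step 3: the laws $Q^\omega$ are weakly dependent.} For $k\in\N$, choose a finite-valued function $\xi$ of $U_0=(X_0,Y_0)$ with $\|U_0-\xi\|_{L^2}\le1/k$. By Lemma~\ref{lem:ent}(a), choose $m$ with $\|\E_Q[\xi\mid\Pc_m]-\E_Q[\xi\mid\Pi]\|_{L^2}\le1/k$. Put
\[
Z_0=\xi-\E_Q[\xi\mid\Pc_m],\qquad Z_t=Z_0\circ S^t .
\]
These are bounded functions of the path of $X$. The variables $Z_{-m},Z_{-2m},\dots$ are $\Pc_m$-measurable, and $\E_Q[Z_0\mid\Pc_m\vee\Pi]=0$ by Lemma~\ref{lem:ent}(a). Hence there is a constant $\sigma_k$ such that $Z$ is a $\sigma_k$-noise under almost every $Q^\omega$. The variable
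\[
\rho_k=\E_Q\big[\|U_0-\E_Q[U_0\mid\Pi]-Z_0\|^2\,\big|\,\Pi\big]
\]
has mean at most $4/k^2$. By the ergodic theorem, for almost every $\omega$,
\[
\limsup_{T\to\infty}\psi_{T,Q^\omega}(\sigma_k)^2\le\lim_{T\to\infty}\frac1T\sum_{t=1}^T\rho_k(S^t\omega)=\E_Q[\rho_k\mid\Ic](\omega).
\]
The right-hand side has summable means, so it tends to zero almost surely as $k\to\infty$. Since $\psi_{T,P}$ is non-increasing in $\sigma$, we conclude that $Q^\omega\in\mathcal N_\Delta$ for almost every $\omega$. Finally,
\[
\int\E_P\varphi_T\,\lambda(\mathrm dP)=\E_Q\varphi_T=\int\E_{Q^\omega}\varphi_T\,Q(\mathrm d\omega),
\]
and the upper limit of the last integral is at most $\alpha$ by Fatou's lemma.
\end{proof}

The next proof uses the weak Pinsker theorem \citep[Theorem~A with trivial base factor]{Austin2018}, in the following form. \emph{If $S$ is ergodic and $r>0$, there are a factor $\Gc$ with $\ent(\Gc)<r$ and an i.i.d.\ sequence $\zeta_t=\zeta_0\circ S^t$, independent of $\Gc$, which together generate the whole $\sigma$-field up to null sets.}

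\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Denote the right-hand side of \eqref{eq:var} by $\Delta'$. Passing to limit laws and using \eqref{eq:signal} and Lemma~\ref{lem:ent}(d), we see that $\Delta'\ge\Delta^*$.

(i) We prove the assertion for all $\Delta<\Delta'$. Let $\Delta<\Delta_1<\Delta_2<\Delta'$, and choose $r_T\to0$ so slowly that $\min_{g\in\Gamma}V_T(r_T;g)\ge\Delta_2$ for large $T$. Put $R_T=\{V_T(r_T;Y)>\Delta_1\}$. For $P\in\mathcal N_\Delta$, \eqref{eq:noise} gives $V_T(r_T;Y)\le D_T+o_P(1)$, so that $P(R_T)\to0$. By \eqref{eq:kappa}, $V_T(r_T;Y)\ge\Delta_2-o_P(1)$ uniformly on $\Mc$. A perturbation as in the definition of $R_T^\eps$ changes $Y$, and hence $V_T(r_T;Y)$, by at most
\[
\|Y-Y'\|_T\le\sqrt H\,\eps\,(2M_T+\eps),\qquad M_T^4=\frac1T\sum_{t=1}^{T+H}\|X_t\|^4 .
\]
By (A2), $M_T$ is bounded in probability uniformly on $\Mc$, and (i) follows. In view of Theorem~\ref{thm:main}(ii), this also shows that no $\nu\in\mathcal E(\Gamma)$ has $\delta(\nu)<\Delta'$. Hence $\Delta'=\Delta^*$.

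(ii) Take $\nu$ and $Q$ as in the proof of Theorem~\ref{thm:main}(ii). By Fatou's lemma, it suffices to show that $\limsup_TQ_e(X\in R_T^\eps)\le\alpha$ for almost every ergodic component. Since $\nu$ is ergodic, $(\gamma_t)$ has law $\nu$ under almost every $Q_e$. By \eqref{eq:comp} and Lemma~\ref{lem:ent}(c), we may therefore work under an ergodic $Q_e$ for which
\[
\E\|X_0\|^4<\infty,\qquad\delta_e(X_0)=0,\qquad\delta_e(Y_0)=\delta(\nu)\le\Delta .
\]

\emph{Step 1: finite dimension.} Let $\tilde X_t$ be the projection of $X_t$ onto the span of orthonormal vectors $v_1,\dots,v_d$, chosen such that $\|X_0-\tilde X_0\|_{L^4}<\eps/2$. Its lagged products $\tilde Y_t$ are an orthogonal projection of $Y_t$. Hence $\delta_e(\tilde X_0)=0$ and $\delta_e(\tilde Y_0)\le\Delta$. Below, $\eta\in(0,1)$ is arbitrary and the constants $C$ do not depend on $\eta$.

\emph{Step 2: finite dependence.} By Lemma~\ref{lem:ent}(b), there is $r>0$ such that all factors with $\ent(\Gc)\le r$ satisfy
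\[
\|\E[\tilde X_0\mid\Gc]\|_{L^4}\le\eta,\qquad\|\E[\tilde Y_0\mid\Gc]\|_{L^2}\le\Delta+\eta .
\]
The passage from $L^2$ to $L^4$ is justified because the fourth powers of the norms of all conditional expectations of $\tilde X_0$ are uniformly integrable. Take $\Gc$ and $(\zeta_t)$ from the weak Pinsker theorem. There are $n\in\N$ and a bounded variable $B_0$ in the span of $v_1,\dots,v_d$, measurable with respect to $\Gc\vee\sigma(\zeta_{-n},\dots,\zeta_n)$, such that $\|\tilde X_0-B_0\|_{L^4}\le\eta$. Put $X_t'=B_t-\E[B_t\mid\Gc]$, with lagged products $Y_t'$. Then $\|\tilde X_0-X_0'\|_{L^4}\le3\eta$. Consequently, the bounded sequence $g_t=\E[Y'_t\mid\Gc]$ satisfies $\|g_0\|_{L^2}\le\Delta+C\eta$.

\emph{Step 3: correcting the autocovariances.} Let $s\in[0,1]$ be maximal with $s\|g_0\|_{L^2}\le\Delta$, and put $c_t=(s-1)g_t$. Then $\|c_0\|_{L^2}\le C\eta$. Write the $h$-th component of $c_t$ as $\sum_{i,j\le d}c_t^{hij}\,v_i\otimes v_j$. On a product extension, take independent random signs $\theta_t^{hij}$ and define
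\[
N_t=\sum_{h=1}^H\sum_{i,j=1}^d\Big\{|c_t^{hij}|^{1/2}\,\theta_t^{hij}\,v_i+\sgn(c_{t-h}^{hij})\,|c_{t-h}^{hij}|^{1/2}\,\theta_{t-h}^{hij}\,v_j\Big\}.
\]
The sign $\theta_t^{hij}$ occurs only in $N_t$ and $N_{t+h}$. Given $\Gc$, the series $(N_t)$ therefore has the pattern $(c_t)$, and it is uncorrelated with $(X_t')$. Moreover, $\|N_0\|_{L^4}\le2Hd^2\|c_0\|_{L^2}^{1/2}\le C\sqrt\eta$.

Let $X_t''=X_t'+N_t$. Given $\Gc$, this series is centred, bounded and finitely dependent, and its pattern is $(sg_t)$. By ergodicity, $\|sg\|_T\to s\|g_0\|_{L^2}\le\Delta$ almost surely, and $sg_t=0$ if $\Delta=0$. The law of $X''$ is thus a mixture of bounded, finitely dependent members of $\mathcal N_\Delta$. By Fatou's lemma, the probability of $X''\in R_T$ has upper limit at most $\alpha$.

\emph{Step 4: conclusion.} Fix $\eta$ so small that $\|X_0-X_0''\|_{L^4}<\eps$. The product of an ergodic system with an i.i.d.\ sequence is ergodic. Hence $T^{-1}\sum_{t\le T+H}\|X_t-X_t''\|^4<\eps^4$ with probability tending to one. On this event, $X\in R_T^\eps$ implies $X''\in R_T$.
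\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Assume (a). If patterns $g^{(T)}\in\Gamma$ have the limit law $\nu$, then $\|g^{(T)}\|_T\to\|g_0\|_{L^2}=\delta(\nu)$. By \eqref{eq:signal} and a subsequence argument,
\[
\max_{g\in\Gamma}\{\|g\|_T-V_T(r;g)\}\longrightarrow0
\]
for every $r>0$, and hence also for $r=r_T\to0$ sufficiently slowly. Put $\tilde D_T=V_T(r_T;Y)$. Since $|\tilde D_T-V_T(r_T;\gamma)|\le V_T(r_T;W)$, assertion (b) follows from \eqref{eq:noise}. Furthermore, uniformly on $\Mc$,
\[
\|A_{\hat\pi}\gamma\|_T\ge V_T(r_T;\gamma)-2V_T(r_T;W)=\|\gamma\|_T-o_P(1).
\]
As $\|\gamma\|_T$ is bounded on $\Mc$, we get $\|\gamma-A_{\hat\pi}\gamma\|_T^2=\|\gamma\|_T^2-\|A_{\hat\pi}\gamma\|_T^2=o_P(1)$. Together with $\|A_{\hat\pi}(Y-\gamma)\|_T\le V_T(r_T;W)$, this proves the last assertion.

If (a) fails, then $\delta(\nu)<\|g_0\|_{L^2}$ for some stationary law $\nu$ on $\Gamma$. By Lemma~\ref{lem:ent}(d), $\nu$ may be taken ergodic. Let $x$ lie strictly between the two numbers. Under (b), the test that rejects for $\tilde D_T>x$ has asymptotic level zero on $\mathcal N_{\delta(\nu)}$. Its $\lambda$-average power tends to one, because $D_T(P)\to\|g_0\|_{L^2}$ for $\lambda$-almost every $P$. This contradicts Theorem~\ref{thm:main}(ii).
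\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
(i) By \eqref{eq:noise} and Markov's inequality, $V_T(r_k;W)\le2^{-k}$ holds for all $k$ with probability at least $1-\sum_k\alpha/\{k(k+1)\}=1-\alpha$. On this event, $|V_T(r_k;Y)-V_T(r_k;\gamma)|\le2^{-k}$ for all $k$. Both inequalities follow, since $V_T(r_k;\gamma)\le D_T$.

(ii) Take $J$ from Lemma~\ref{lem:compact} with $s_k=r_k$ and $\eta_k=2^{1-k}$. For $T\ge J$ and $P\in\Mc$, there is a non-random $k\le J$ with $V_T(r_k;\gamma)>\Delta+2^{1-k}$. If $\hat D_T\le\Delta$, then $V_T(r_k;\gamma)-V_T(r_k;Y)>2^{-J}$. By \eqref{eq:kappa}, this has probability at most $2^J\kappa_T\to0$.

(iii) By \eqref{eq:loss} and \eqref{eq:signal}, $\hat D_T\ge\delta(\nu)-2^{-k}-o_{P_T}(1)$ for every fixed $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
For $\ell\in\N$, let the coefficients in \eqref{eq:ma} be constant on consecutive blocks of length $\ell$, with independent random signs as values. The resulting series is bounded, finitely dependent and uncorrelated. Hence there are $T_\ell\ge\ell$ and a realisation $a^{(\ell)}$ of the coefficients under which $\E\varphi_{T_\ell}\le\alpha+1/\ell$. We may set $a^{(\ell)}=1$ on all blocks that do not meet $\{0,\dots,T_\ell+H\}$, as this does not change the law of the sample.

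Let $\Ac$ be the closure of the set of all shifts of all $a^{(\ell)}$. Each element of $\Ac$ is either a shift of some $a^{(\ell)}$ or has at most one sign change. In both cases the number of sign changes is finite. By Poincar\'e's recurrence theorem, every stationary law on $\Ac$ is therefore concentrated on the two constant sequences. Thus $\Mc_\Ac$ has zero entropy and $\Delta^*=1$, while its worst-case power at $T_\ell$ is at most $\alpha+1/\ell$.
\end{proof}

\end{document}
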